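\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm f}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Wide kernels on Riemannian symmetric spaces:\\ a sharp bandwidth threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the Gaussian kernel $e^{-\lambda d^2}$ fails to be positive-definite on a symmetric space, one looks for another kernel with the same bandwidth. This work determines how well that can be done, with no assumption on the form or invariance of the kernel. On $n\times n$ real positive-definite matrices, a positive-definite kernel with unit diagonal can lie above the Gaussian and decay to zero uniformly in $n$ if and only if $\lambda\geq 1/16$. The complex and quaternion thresholds are $1/8$ and $1/4$. Below the threshold, the least correlation length jumps to order $n^{3/2}$. On every irreducible symmetric space of non-compact type and rank $p$, it has order $\sqrt{p^3/\lambda}$ for small $\lambda$, and an explicit kernel attains this order. The obstruction extends to indefinite kernels. It implies that, at large rank and bandwidth, no positive-definite kernel approximates the Gaussian uniformly with an error appreciably smaller than that of a constant. It also implies that a family of these spaces, with normalized curvature, embeds coarsely in Hilbert space if and only if its ranks are bounded.
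\end{abstract}

\section{Introduction}

Much of the usefulness of the Gaussian kernel
\begin{equation}\label{eq:gauss}
 \exp\left(-\lambda\, d^2(x,y)\right),\qquad \lambda>0,
\end{equation}
comes from its adjustable bandwidth $\lambda^{-1/2}$. Points much closer than the bandwidth are strongly correlated, and points much farther apart are nearly uncorrelated. In Euclidean space, every bandwidth is available in every dimension.

Curvature changes this. On a complete Riemannian manifold, (\ref{eq:gauss}) is positive-definite for all $\lambda$ only in the Euclidean case \cite{FLH,Jay}. Feragen and Hauberg \cite{FH} asked what can be retained for restricted ranges of bandwidths. Da Costa, Mostajeran, Ortega and Said \cite{DMOS} proved that no value of $\lambda$ works on a compact symmetric space, or on a symmetric space containing hyperbolic three-space, and gave numerical evidence in the remaining cases. They proposed the construction of tractable substitutes, and studied one of them, the hyperbolic secant kernel. Other substitutes include the heat and Mat\'ern kernels of the Laplacian \cite{ASTB}, the Stein kernels \cite{Sra}, and differences of positive-definite kernels \cite{Krein}.

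Several limitations of such substitutes are known. The admissible parameters of the Stein kernel have a gap near zero \cite{Sra}. In higher rank, property (T) forces continuous invariant conditionally negative-definite kernels to be bounded \cite{FaHa}. Recently, Li \cite{Li} showed that each geodesic Mat\'ern kernel fails to be positive-definite on matrices of sufficiently large size. All of these results concern a given formula, or kernels invariant under the whole isometry group. They do not decide whether a suitable kernel exists. Indeed, once invariance is dropped, each fixed space of positive-definite matrices carries decaying kernels of arbitrarily large bandwidth, because the triangular group is amenable (compare \cite{GHW}).

The present work treats all kernels at once. It asks how soon a positive-definite kernel can become small, if it is required to be at least as wide as (\ref{eq:gauss}). Section \ref{sec:length} calls this distance the correlation length. Section \ref{sec:threshold} states the threshold theorem: on $n\times n$ positive-definite matrices, the correlation length is bounded in $n$ above an explicit value of $\lambda$, and has order $n^{3/2}$ below it. The threshold is attained by the Bhattacharyya kernel, a matrix version of the hyperbolic secant. Thus, the first gap in the parameters of the Stein kernel cannot be filled by any other kernel.

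Section \ref{sec:nc} turns to arbitrary irreducible symmetric spaces of non-compact type. It constructs a kernel for every large bandwidth, and gives an inequality showing that this kernel is optimal up to constants, even among indefinite kernels. The answer depends only on the rank. Section \ref{sec:revisited} draws consequences for approximation of the Gaussian and for Hilbert space embeddings. The three theorems are proved in Section \ref{sec:proofs}.

The proofs use several established ideas. Averaging a Hilbert embedding over an amenable group goes back to Aharoni, Maurey and Mityagin \cite{AMM} and to Gromov (see \cite{CTV}). Spectral measures of an Abelian normal subgroup are a standard tool for property (T) \cite{Burger}, and relative property (T) is a known obstruction to coarse embedding \cite{AT}. Comparisons between averaging operators appear in \cite{LdlS} and, for Heisenberg groups, in \cite{Opp}. Here, the whole lower-bound argument takes place in a nilpotent group, which has no spectral gap. The new point is that an uncertainty inequality can be accumulated along the rows of a triangular matrix, and that it becomes sharp as the size grows.

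The lower bounds concern kernels defined on the whole space. They do not exclude good kernels on a ball of fixed radius, or on a particular data set.

\section{Correlation length}\label{sec:length}

\subsection{Definition}
Kernels will be real-valued. This loses nothing, since the real part of a positive-definite kernel is positive-definite. A \emph{correlation kernel} is a positive-definite kernel with $k(x,x)=1$ for all $x$.

Let $M$ be an unbounded geodesic space, $\lambda>0$ and $0<\theta<1$. The \emph{correlation length} $\ell_M(\lambda,\theta)$ is the infimum of those $R$ for which some correlation kernel satisfies
\begin{equation}\label{eq:def}
 k(x,y)\geq e^{-\lambda d^2(x,y)}\ \text{ for all }x,y,
 \qquad k(x,y)\leq\theta\ \text{ when }d(x,y)\geq R.
\end{equation}
The lower bounds will use only the weaker condition $k\geq 1-\lambda d^2$. For a centered random field $f$ with covariance $k$, this says that $\E(f(x)-f(y))^2\leq 2\lambda d^2(x,y)$. It gives at once
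\begin{equation}\label{eq:trivial}
 \ell_M(\lambda,\theta)\geq\sqrt{(1-\theta)/\lambda}.
\end{equation}
In Euclidean space, $\ell_M(\lambda,\theta)=\sqrt{\log(1/\theta)/\lambda}$, whatever the dimension.

\subsection{The Bhattacharyya kernel}
Let $\F$ be the real numbers, complex numbers or quaternions, and let $\beta=1,2,4$ be its real dimension. Write $P_n(\F)$ for the space of $n\times n$ positive-definite matrices over $\F$, with the affine-invariant distance
\[
 d^2(x,y)=\sum_{i=1}^n t_i^2,\qquad
 \text{where the $e^{t_i}$ are the eigenvalues of }x^{-1/2}yx^{-1/2}.
\]
Invertible matrices act isometrically by $g\cdot x=gxg^*$. There is a Riemannian product decomposition $P_n(\F)=\R\times P_n^1(\F)$, where $P^1_n(\F)$ consists of the matrices whose eigenvalues have product $1$.

Let $\rho_x$ be the probability density on $\F^n$ proportional to $\exp(-v^*x^{-1}v)$. Simultaneous diagonalization of $x$ and $y$ gives the familiar formula \cite{JKH,Sra}
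\begin{equation}\label{eq:bhat}
 b(x,y)=\int_{\F^n}\sqrt{\rho_x\rho_y}=\prod_{i=1}^n\left(\cosh(t_i/2)\right)^{-\beta/2}.
\end{equation}
The integral shows that $b$ is a correlation kernel. The Stein kernels are its powers. Since $\cosh t\leq e^{t^2/2}$, and since $t\mapsto\log\cosh\sqrt t$ is concave and vanishes at zero,
\begin{equation}\label{eq:sandwich}
 e^{-\beta d^2/16}\ \leq\ b\ \leq\ \left(\cosh(d/2)\right)^{-\beta/2}.
\end{equation}
So $b$ lies between a Gaussian and a hyperbolic secant, neither of which depends on $n$.

\section{The threshold theorem}\label{sec:threshold}

A crude way to widen $b$ is to mix it with a constant, at the cost of a correlation that never dies out. The first theorem says that, uniformly in $n$, nothing better is possible.

\begin{theorem}[Threshold Theorem]\label{th:threshold}
Let $0<\theta<1$ and $\lambda_c=\beta(1-\theta)/16$.
\begin{enumerate}
\item[(a)] If $\lambda>\lambda_c$, then $\ell_{P_n(\F)}(\lambda,\theta)$ is bounded in $n$.
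\item[(b)] If $0<\lambda<\lambda_c$, there are $c,C>0$, independent of $n$, such that
\[
 c\,n^{3/2}\leq \ell_{P_n(\F)}(\lambda,\theta)\leq C\,n^{3/2}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:proofthreshold}. The case $\lambda=\lambda_c$ is not addressed by the theorem. For kernels that decay to zero, however, it gives a complete answer.

\begin{corollary}\label{cor:threshold}
There exist correlation kernels $k_n$ on $P_n(\F)$, and a function $F$ tending to zero at infinity, such that
\[
 e^{-\lambda d^2}\leq k_n\leq F(d)\qquad\text{for all }n,
\]
if and only if $\lambda\geq\beta/16$.
\end{corollary}

\begin{proof}
If $\lambda\geq\beta/16$, use (\ref{eq:sandwich}). Otherwise, apply Theorem \ref{th:threshold}(b) with $\theta<1-16\lambda/\beta$.
\end{proof}

Both the constant and the exponent have a simple origin. After averaging, a kernel has a spectral measure on a space of rectangular matrices. The condition $k\geq1-\lambda d^2$ bounds by $16\lambda$ the Fisher information of this measure for the operation of adding an earlier row to a later one. When the rows have about the same scale, the Cram\'er--Rao inequality requires information at least $\beta$. Below that value, the rows must grow geometrically, so the early rows are of size $e^{-cn}$. The kernel then fails to detect a displacement of order $n$ in each of about $n$ orthogonal directions.

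\section{Non-compact symmetric spaces}\label{sec:nc}

In this section and the next, $M=G/H$ is an irreducible symmetric space of non-compact type and rank $p$, with origin $o$. Its metric is normalized so that the minimum sectional curvature is $-1$. Equivalently, the longest restricted root has length $1$. Constants called absolute do not depend on $M$.

Fix an Iwasawa decomposition $G=N\exp(\mathfrak a)H$, with simple roots $\alpha_1,\dots,\alpha_p$. Write $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_p)$ for the resulting isomorphism $\mathfrak a\to\R^p$. The following facts are read from the classification in Appendix \ref{app}.

\begin{lemma}\label{lem:structure}
There is an absolute constant $C_0\geq1$ with the following properties.
\begin{enumerate}
\item[(a)] For some $n$, there is a map $M\to P_n(\R)$ which multiplies distances by a constant in $[C_0^{-1},C_0]$.
\item[(b)] If $p\geq9$, there is a map $P^1_p(\R)\to M$ of the same kind.
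\item[(c)] For $a\in\mathfrak a$, one has $|\boldsymbol\alpha(a)|\leq C_0|a|$ and $|a|\leq C_0\,p\,|\boldsymbol\alpha(a)|$.
\end{enumerate}
\end{lemma}

\subsection{A kernel for every large bandwidth}
Pull back (\ref{eq:bhat}) by the map in (a). By (\ref{eq:sandwich}), this gives a correlation kernel $b_M$ with
\begin{equation}\label{eq:bM}
 e^{-C_0^2d^2}\leq b_M\leq 2e^{-d/(4C_0)}.
\end{equation}
It will be widened by moving both of its arguments towards a common chamber at infinity.

Fix $s\geq1$. Every point is uniquely $x=ge^a\cdot o$, with $g\in N$ and $a\in\mathfrak a$. For $t\in\R^p$, put
\[
 \omega(x)=\boldsymbol\alpha(a)/s,\qquad
 x_t=g\exp\left(s\,\boldsymbol\alpha^{-1}(t+\mathbf 1)\right)\cdot o,
\]
where $\mathbf 1=(1,\dots,1)$. Let $\psi(t)=\prod_i\psi_0(t_i)$, where $\psi_0(\zeta)=2\pi^{-1/4}\max(\zeta,0)\,e^{-\zeta^2/2}$ is the square root of a Maxwell density. Define
\begin{equation}\label{eq:ks}
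 k_s(x,y)=\int_{\R^p}\psi(t-\omega(x))\,\psi(t-\omega(y))\,b_M(x_t,y_t)\,dt.
\end{equation}
The integrand is positive-definite for each $t$, and $\int\psi^2=1$. Hence $k_s$ is a correlation kernel.

\begin{theorem}\label{th:construction}
There is an absolute constant $C_1$ such that, for each $0<\lambda\leq1$, some $k_s$ satisfies
\[
 k_s\geq e^{-\lambda d^2}\ \text{ everywhere},\qquad
 k_s\leq e^{-pd/L}\ \text{ when }\ d\geq L:=C_1\sqrt{p^3/\lambda}.
\]
\end{theorem}

The proof is in Section \ref{sec:proofconstruction}.

\subsection{The separation theorem}
To include indefinite kernels, use the factorization norm
\[
 \fn{k}=\inf\Big\{\sup_x\|\Phi(x)\|\,\sup_y\|\Psi(y)\|\ :\ k(x,y)=\langle\Phi(x),\Psi(y)\rangle\Big\},
\]
where $\Phi,\Psi$ are arbitrary maps into a real Hilbert space. A correlation kernel has norm $1$. If $k=k_+-k_-$ with $k_\pm$ positive-definite, then $\fn k\leq\sup_x(k_+(x,x)+k_-(x,x))$. The ability of a kernel to tell near pairs from far pairs is measured by
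\[
 \Delta_k(r,R)=\inf_{d(x,y)\leq r}k(x,y)-\sup_{d(x,y)\geq R}k(x,y).
\]

\begin{theorem}[Separation Theorem]\label{th:separation}
There are absolute constants $c_2,C_2>0$ such that every kernel on $M$ with $\fn k<\infty$ satisfies
\begin{equation}\label{eq:separation}
 \Delta_k(r,R)\leq C_2\,\fn k\,\exp\left(-c_2\,p^3r^2/R^2\right)
\end{equation}
whenever $R\geq C_2\,p^{3/2}$ and $0<r\leq R/p$.
\end{theorem}

The proof, in Section \ref{sec:proofseparation}, assumes no regularity of $k$. The exponent is sharp up to a constant factor. Indeed, suppose that $R\geq C_1p^{3/2}$ and $r\leq R/(2C_1p)$, and apply Theorem \ref{th:construction} with $\lambda=C_1^2p^3/R^2$. Then $L=R$ and $\lambda r^2\leq p/4$, so
\[
 \Delta_{k_s}(r,R)\geq e^{-\lambda r^2}-e^{-p}\geq\tfrac12\exp\left(-C_1^2\,p^3r^2/R^2\right).
\]
Together, the two theorems determine the correlation length at large bandwidth.

\begin{corollary}\label{cor:rank}
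For $0<\theta<1$, there are $\lambda_\theta,c_\theta,C_\theta>0$, depending only on $\theta$, such that
\[
 c_\theta\sqrt{p^3/\lambda}\ \leq\ \ell_M(\lambda,\theta)\ \leq\ C_\theta\sqrt{p^3/\lambda}
 \qquad\text{for }0<\lambda\leq\lambda_\theta.
\]
\end{corollary}

\begin{proof}
The upper bound follows from Theorem \ref{th:construction}. Choose $K>0$ with $C_2e^{-c_2K^2}<(1-\theta)/2$. If $p<K^2$, the lower bound follows from (\ref{eq:trivial}). Otherwise, set $r=\sqrt{(1-\theta)/(2\lambda)}$ and $R=p^{3/2}r/K$. Theorem \ref{th:separation} applies when $\lambda$ is small enough that $r\geq C_2K$. A kernel satisfying (\ref{eq:def}) would have $\Delta_k(r,R)\geq(1-\theta)/2$, contradicting (\ref{eq:separation}).
\end{proof}

\section{The Gaussian revisited: approximation and Hilbert embeddings}\label{sec:revisited}

On the spaces of Section \ref{sec:nc}, the Gaussian is a difference of positive-definite kernels \cite{Krein}. The next result shows that the two terms must be exponentially large, even if only a rough approximation is required.

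\begin{corollary}\label{cor:approx}
For $0<\delta<1/2$, there is $c_\delta>0$, depending only on $\delta$, such that
\[
 \sup_{M\times M}\big|k-e^{-\lambda d^2}\big|\leq\tfrac12-\delta
 \quad\Longrightarrow\quad
 \fn k\geq c_\delta\exp\left(c_\delta\min\{p,1/\lambda\}\right).
\]
In particular, the uniform distance from the Gaussian to the set of positive-definite kernels tends to $1/2$ as $\min\{p,1/\lambda\}\to\infty$.
\end{corollary}

\begin{proof}
Choose $K\geq\max\{C_2,1\}$ with $e^{-K^2}\leq\delta/2$. Set $r=\sqrt{\delta/(2\lambda)}$ and $R=K\max\{p^{3/2},p\lambda^{-1/2}\}$. The Gaussian is at least $1-\delta/2$ for $d\leq r$, and at most $\delta/2$ for $d\geq R$. Hence $\Delta_k(r,R)\geq\delta$, and (\ref{eq:separation}) gives the first claim. For the second, a positive-definite kernel within $1/2$ of the Gaussian has $\fn k\leq3/2$, while the constant kernel $1/2$ has error $1/2$.
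\end{proof}

A family of metric spaces \emph{embeds coarsely} in Hilbert space if its members admit Hilbert-valued maps $F$ with $\rho_-(d(x,y))\leq\|F(x)-F(y)\|\leq\rho_+(d(x,y))$. Here $\rho_\pm$ are non-decreasing, tend to infinity, and are the same for the whole family.

\begin{corollary}\label{cor:coarse}
A family of normalized irreducible symmetric spaces of non-compact type embeds coarsely in Hilbert space if and only if its ranks are bounded.
\end{corollary}

\begin{proof}
Suppose that embeddings $F$ exist. Choose $r$ with $C_2\exp(-c_2r^2/C_2^2)\leq1/4$. For some fixed $t>0$, the correlation kernels $k(x,y)=\exp(-t\|F(x)-F(y)\|^2)$ are at least $3/4$ when $d\leq r$. For large $p$, they are at most $1/4$ when $d\geq C_2p^{3/2}$. This contradicts (\ref{eq:separation}), so the ranks are bounded.

Conversely, let $\Phi_j$ be a feature map of the kernel in Theorem \ref{th:construction} with $\lambda=2^{-j}$, and put $F(x)=\bigoplus_{j\geq1}(\Phi_j(x)-\Phi_j(o))$. Then
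\[
 \#\{j\geq1:\ C_1p^{3/2}2^{j/2}\leq d(x,y)\}\ \leq\ \|F(x)-F(y)\|^2\ \leq\ 2d^2(x,y).
\]
For bounded $p$, this is a coarse embedding of the family.
\end{proof}

For example, the positive invertible operators that differ from the identity by a Hilbert--Schmidt operator form an infinite-dimensional symmetric space of non-positive curvature (see \cite{Duchesne}). This space contains every $P_n(\R)$ isometrically. It therefore has no coarse embedding in Hilbert space.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Notation and averaging}

For an invertible matrix $g$, put $|g|=d(I,g\cdot I)$. Then $|gh|\leq|g|+|h|$ and $|g^{-1}|=|g|$. Suppose that $X$ vanishes outside an off-diagonal block, whose sets of row and column indices are disjoint. If $\sigma_i$ are its non-zero singular values, then $I+X$ is unitarily conjugate to a direct sum of an identity matrix and blocks $\left(\begin{smallmatrix}1&\sigma_i\\0&1\end{smallmatrix}\right)$. Such a block has singular values $\exp(\pm\arsinh(\sigma_i/2))$. Thus
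\begin{equation}\label{eq:length}
 |I+X|^2=8\sum_i\arsinh^2(\sigma_i/2),\qquad
 \log\sigma\leq\arsinh(\sigma/2)\leq\min\{\sigma/2,\log(1+\sigma)\}.
\end{equation}

Let $U$ be the nilpotent group of $3m\times3m$ matrices
\[
 \begin{pmatrix}g&A\\0&I_m\end{pmatrix},\qquad
 g\text{ upper unitriangular of size }2m,\quad A\in\F^{2m\times m}.
\]
Write $g$ for the element with $A=0$, and $u(A)$ for the element with $g=I$. Then $gu(A)g^{-1}=u(gA)$. Matrices and rows carry the real Euclidean scalar product $\langle\xi,A\rangle=\operatorname{Re}\tr(\xi^*A)$. The associated norm is written $\|\xi\|$ for a matrix, and $|\xi_i|$ for its $i$-th row.

Let $\pi$ be a continuous unitary representation of $U$. The spectral theorem for Abelian groups \cite[Chapter 4]{Folland} gives a unique projection-valued measure $E$ on $\F^{2m\times m}$ such that $\pi(u(A))=\int e^{\mathrm i\langle\xi,A\rangle}dE(\xi)$. Write $E[f]=\int f\,dE$ for bounded Borel $f$, and $\mu_v=\langle E(\cdot)v,v\rangle$. Uniqueness implies
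\begin{equation}\label{eq:covariance}
 \pi(g)\,E[f]\,\pi(g)^{-1}=E[f\circ g^*].
\end{equation}
Note that $\xi\mapsto g^*\xi$ adds multiples of earlier rows to later rows.

Finally, put $J=\left(\begin{smallmatrix}I_m\\0\end{smallmatrix}\right)$, $z_t=u(tJ)$ for $t\in\R$, and $T(\xi)=\frac1m\sum_{i\leq m}|\xi_i|^2$. By (\ref{eq:length}) and Cauchy--Schwarz,
\begin{equation}\label{eq:far}
 |z_t|\geq\sqrt{8m}\,\log|t|,\qquad |\langle\xi,J\rangle|\leq m\sqrt{T(\xi)}.
\end{equation}

\begin{lemma}[Averaging Lemma]\label{lem:average}
Let $k(x,y)=\langle\Phi(x),\Psi(y)\rangle$ on $P^1_{3m}(\F)$, with $\|\Phi\|,\|\Psi\|\leq1$. There are a continuous unitary representation $\pi$ of $U$ and vectors $v,w$ of norm at most $1$ such that, for each $g\in U$, the number $\phi(g)=\langle\pi(g)w,v\rangle$ lies in the closed convex hull of
\[
 \{k(x,y):\ |g|-1\leq d(x,y)\leq|g|+1\}.
\]
If $\Phi=\Psi$ is Lipschitz, one can take $v=w$ and use only pairs with $d(x,y)=|g|$.
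\end{lemma}

\begin{proof}
First assume that $\Phi$ and $\Psi$ are Lipschitz. Being nilpotent, $U$ has a right-invariant mean $\mathsf m$ on all bounded functions. Give the bounded Hilbert-valued functions on $U$ the form $\mathsf m_h\langle F(h),F'(h)\rangle$. Divide by the null space, complete, and complexify. Right translation, $(\pi(g)F)(h)=F(hg)$, is a unitary representation. For $v(h)=\Phi(h\cdot I)$ and $w(h)=\Psi(h\cdot I)$,
\[
 \phi(g)=\mathsf m_h\,k(h\cdot I,hg\cdot I),
\]
and every pair on the right is at distance $|g|$. Moreover, $\|\pi(g)v-v\|$ and $\|\pi(g)w-w\|$ are $O(|g|)$. So $\pi$ is continuous on the closed invariant subspace generated by $v$ and $w$.

In general, choose a maximal $\frac14$-separated set of points $a$, and normalize the functions $\max\{\frac12-d(\cdot,a),0\}$ to a partition of unity $(\chi_a)$. The normalizing sum is at least $\frac14$. The supports have bounded overlap, by homogeneity and a volume count. Hence $\sum_a\chi_a\Phi(a)$ and $\sum_a\chi_a\Psi(a)$ are Lipschitz. Their scalar product at $(x,y)$ is a convex combination of values $k(a,a')$ with $|d(a,a')-d(x,y)|\leq1$. Apply the first case to these two maps.
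\end{proof}

\subsection{Proof of Theorem \ref{th:threshold}}\label{sec:proofthreshold}

\subsubsection{The upper bounds}
For (a), let $a=\min\{1,16\lambda/\beta\}$ and $k=1-a+ab$. By (\ref{eq:sandwich}) and convexity of the exponential, $k\geq e^{-\lambda d^2}$. Also, $k$ tends to $1-a<\theta$ as $d\to\infty$, uniformly in $n$.

For the upper bound in (b), the case $n=1$ is Euclidean. For $n\geq2$, the space $P_n^1(\F)$ with distance $d/\sqrt2$ is normalized as in Section \ref{sec:nc}, and has rank $n-1$. Take the kernel of Theorem \ref{th:construction} with parameter $2\lambda$, and multiply it by the Gaussian with parameter $\lambda$ on the factor $\R$. The product satisfies (\ref{eq:def}) with $R=Cn^{3/2}$, since one of the two component distances is at least $d/\sqrt2$.

\subsubsection{An information inequality}
Let $\lambda<\lambda_c$, and fix $\varepsilon>0$ with
\begin{equation}\label{eq:eps}
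 10\varepsilon<1-\theta-16\lambda/\beta.
\end{equation}
By (\ref{eq:trivial}), it suffices to consider $m=\lfloor n/3\rfloor$ large in terms of $\varepsilon$. Suppose that a correlation kernel satisfies $k\geq1-\lambda d^2$, and that $k\leq\theta$ for $d\geq\varepsilon^2m^{3/2}/3$. A contradiction will prove the lower bound.

Restrict $k$ to $P^1_{3m}(\F)$, embedded as a corner block. Its feature map is Lipschitz. Lemma \ref{lem:average} gives a unit vector $v$ and a real function $\phi(g)=\langle\pi(g)v,v\rangle$ with
\begin{equation}\label{eq:phi}
 \|\pi(g)v-v\|^2\leq2\lambda|g|^2,\qquad
 \phi(g)\leq\theta\ \text{ when }|g|\geq\varepsilon^2m^{3/2}/3.
\end{equation}
Put $\mu=\mu_v$. Let $e$ run over the standard real basis of $\F$. If $g_t\in U$ differs from the identity by one off-diagonal entry $t\bar e$, then (\ref{eq:length}) gives $|g_t|\leq\sqrt2|t|$. Hence
\begin{equation}\label{eq:elementary}
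 \|\pi(g_t)v-v\|\leq2\sqrt\lambda\,|t|.
\end{equation}
When the entry lies in the block $A$, Fatou's lemma shows that the corresponding real coordinate of $\xi$ has second moment at most $4\lambda$. Therefore
\begin{equation}\label{eq:moment}
 \int|\xi_i|^2d\mu\leq4\lambda\beta m\leq4m.
\end{equation}

Now place the entry at $(i,j)$, with $i<j\leq2m$. Then $g_t^*$ replaces $\xi_j$ by $\xi_j+te\xi_i$. Let $D$ be differentiation along this flow, and let $f$ be a real Borel function with $f$ and $Df$ bounded. With $v_t=\pi(g_t)^{-1}v$, (\ref{eq:covariance}) gives
\[
 \int(f\circ g_t^*-f)\,d\mu=2\operatorname{Re}\langle E[f]v,v_t-v\rangle+O(t^2).
\]
Divide by $t$ and use (\ref{eq:elementary}). This yields the Cram\'er--Rao inequality $\int Df\,d\mu\leq4\sqrt\lambda\,\|f\|_{L^2(\mu)}$, and so
\begin{equation}\label{eq:CR}
 \int(2Df-f^2)\,d\mu\leq16\lambda.
\end{equation}

\subsubsection{Growth of the rows}
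For $m<j\leq2m$, define running averages by
\[
 T_{m+1}=T,\qquad T_{j+1}=(1-\varepsilon)T_j+\varepsilon|\xi_j|^2.
\]
Thus $T_j=\sum_{i<j}w_{ij}|\xi_i|^2$, with positive constants $w_{ij}$ satisfying $\sum_iw_{ij}=1$. The set $\mathcal B=\{T>e^{-\varepsilon^2m}\}$ is invariant under each of the above flows with $j>m$. For such a flow, define
\[
 h_{ije}=\langle e\xi_i,\xi_j\rangle/T_{j+1}\ \text{ on }\mathcal B,\qquad h_{ije}=0\ \text{ elsewhere}.
\]
On $\mathcal B$,
\[
 Dh_{ije}=|\xi_i|^2/T_{j+1}-2\varepsilon h_{ije}^2.
\]
Both $h_{ije}$ and $Dh_{ije}$ are bounded, because $T_{j+1}$ dominates a positive multiple of $|\xi_i|^2+|\xi_j|^2$.

Fix $j$, and put $\tau=T_j/T_{j+1}$ and $y=|\xi_j|^2/T_{j+1}$ on $\mathcal B$. The $\beta$ rows $e\xi_i$ are orthogonal and have norm $|\xi_i|$. Bessel's inequality gives $\sum_{i,e}w_{ij}h_{ije}^2\leq\tau y$. Apply (\ref{eq:CR}) to $f=\beta h_{ije}$, and average over $(i,e)$ with weights $w_{ij}/\beta$. This gives
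\begin{equation}\label{eq:onestep}
 16\lambda\geq\int_{\mathcal B}\left(2\beta\tau-(\beta+4\varepsilon)\tau y\right)d\mu
 \geq\beta\int_{\mathcal B}\left(2\tau-(1+4\varepsilon)\tau y\right)d\mu.
\end{equation}
Since $(1-\varepsilon)\tau+\varepsilon y=1$ and $\tau(1-\tau)\leq1-\tau$, one has $\tau y\leq\tau+\frac{1-\varepsilon}{\varepsilon}(1-\tau)$. Consequently,
\[
 2\tau-(1+4\varepsilon)\tau y\ \geq\ 1-4\varepsilon-\kappa(1-\tau)\ \geq\ 1-4\varepsilon-\kappa\log\frac{T_{j+1}}{T_j},
\]
where $\kappa=\varepsilon^{-1}+4-8\varepsilon$ lies in $(0,2/\varepsilon]$. Average (\ref{eq:onestep}) over the $m$ values of $j$. The logarithms telescope, so
\[
 \frac{16\lambda}{\beta}\geq(1-4\varepsilon)\mu(\mathcal B)-\frac\kappa m\int_{\mathcal B}\log\frac{T_{2m+1}}{T}\,d\mu.
\]
By the definition of $\mathcal B$, Jensen's inequality and (\ref{eq:moment}), the last integral is at most $\varepsilon^2m+\log(1+4m)$. For large $m$, this is at most $2\varepsilon^2m$. Thus
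\begin{equation}\label{eq:mass}
 \mu(\mathcal B)\leq16\lambda/\beta+8\varepsilon.
\end{equation}

\subsubsection{Distant points}
Let $t$ be a centered normal variable with variance $e^{\varepsilon^2m/2}$. By (\ref{eq:far}), outside $\mathcal B$ one has $e^{\varepsilon^2m/2}\langle\xi,J\rangle^2\leq m^2e^{-\varepsilon^2m/2}$, which is at most $\varepsilon$ for large $m$. Hence (\ref{eq:mass}) gives
\[
 \E\,\phi(z_t)=\int\exp\left(-\tfrac12e^{\varepsilon^2m/2}\langle\xi,J\rangle^2\right)d\mu\geq1-16\lambda/\beta-9\varepsilon.
\]
On the other hand, for large $m$, the event $|t|\geq e^{\varepsilon^2m/8}$ has probability at least $1-\varepsilon$. On this event, (\ref{eq:far}) gives $|z_t|\geq\varepsilon^2m^{3/2}/3$. By (\ref{eq:phi}), $\E\,\phi(z_t)\leq\theta+\varepsilon$. The two estimates contradict (\ref{eq:eps}). \qed

\subsection{Proof of Theorem \ref{th:construction}}\label{sec:proofconstruction}

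\subsubsection{The lower bound}
Let $d=d(x,y)$, and let $x(\tau)=g(\tau)e^{a(\tau)}\cdot o$, for $0\leq\tau\leq1$, be the geodesic from $x$ to $y$. Decompose $g^{-1}\dot g=\sum_{\alpha>0}Y_\alpha$ into root spaces. The metric in Iwasawa coordinates is
\begin{equation}\label{eq:iwasawa}
 |\dot x|^2=|\dot a|^2+\sum_{\alpha>0}e^{-2\alpha(a)}|Y_\alpha|^2,
\end{equation}
for fixed Euclidean norms on the root spaces. Put $t_i^*=\max_\tau\omega_i(x(\tau))$, $\delta=t^*-\omega(x)$ and $\delta'=t^*-\omega(y)$. Both $\delta_i$ and $\delta_i'$ lie between $0$ and $s^{-1}\int_0^1|\alpha_i(\dot a)|\,d\tau$. By Minkowski's inequality and Lemma \ref{lem:structure}(c),
\[
 |\delta|,\ |\delta'|\leq C_0d/s.
\]
Suppose that $t_i\geq t_i^*$ for all $i$. Every simple root, and so every positive root, is then at least $s$ on $s\boldsymbol\alpha^{-1}(t+\mathbf1)-a(\tau)$. By (\ref{eq:iwasawa}), the curve $\tau\mapsto x(\tau)_t$ has length at most $e^{-s}d\leq d/s$. Restricting (\ref{eq:ks}) to these $t$, and using (\ref{eq:bM}),
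\[
 k_s(x,y)\geq e^{-C_0^2d^2/s^2}\prod_{i=1}^p\int_0^\infty\psi_0(\zeta+\delta_i)\,\psi_0(\zeta+\delta_i')\,d\zeta.
\]
If $\zeta$ has density $\psi_0^2$, then $\E\zeta=\E\zeta^{-1}=2/\sqrt\pi$ and $\E\zeta^{-2}=2$. Since $\log(1+h)\geq h-h^2/2$ for $h\geq0$,
\[
 \E\log\frac{\psi_0(\zeta+\delta_i)}{\psi_0(\zeta)}
 \geq\delta_i\,\E(\zeta^{-1}-\zeta)-\tfrac12\delta_i^2\,\E(1+\zeta^{-2})=-\tfrac32\delta_i^2.
\]
By Jensen's inequality, the product of integrals is at least $\exp(-\frac32|\delta|^2-\frac32|\delta'|^2)$. Therefore $k_s\geq\exp(-4C_0^2d^2/s^2)$. Take $s=2C_0/\sqrt\lambda$.

\subsubsection{The upper bound}
Lemma \ref{lem:structure}(c) gives $d(x,x_t)\leq C_0sp\,(|t-\omega(x)|+\sqrt p)$. Put $h=d/(8C_0sp)$, and suppose that $h\geq3\sqrt p$. If $t$ is within $h$ of both $\omega(x)$ and $\omega(y)$, then $d(x_t,y_t)\geq d/2$. By (\ref{eq:bM}), these $t$ contribute at most $2e^{-d/(8C_0)}$ to (\ref{eq:ks}).

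Since $\E e^{\zeta^2/2}=2^{3/2}$, one has $\int_{|t|>h}\psi^2\leq2^{3p/2}e^{-h^2/2}\leq e^{-h^2/4}$. Cauchy--Schwarz bounds the contribution of the remaining $t$, and gives
\[
 k_s(x,y)\leq2e^{-d/(8C_0)}+2e^{-h^2/8}.
\]
Let $L=Ksp^{3/2}$ and $d\geq L$. Then $d\geq K\,pd/L$ and $h^2\geq(K/8C_0)^2\,pd/L$. For a sufficiently large absolute $K$, the condition $h\geq3\sqrt p$ holds, and each of the two terms is at most $\frac12e^{-pd/L}$. This proves the theorem with $C_1=2C_0K$. \qed

\subsection{Proof of Theorem \ref{th:separation}}\label{sec:proofseparation}

Here $\F=\R$. The main step is to find a short random element of $U$ whose average absorbs one very long element, in every unitary representation.

\begin{proposition}\label{prop:operator}
Let $m\geq24$, $s\geq64$ and $1\leq q\leq m/8$. There are a random element $\gamma\in U$ and a fixed $z\in U$ such that
\[
 \Prob\left(|\gamma|>5s\sqrt q\right)\leq3e^{-q/3},\qquad |z|\geq sm^{3/2}/6,
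\]
and such that every continuous unitary representation $\pi$ of $U$ satisfies
\begin{equation}\label{eq:operator}
 \|\E\,\pi(\gamma)-\E\,\pi(\gamma z)\|\leq5e^{-q/8}.
\end{equation}
\end{proposition}

The next three paragraphs prove the proposition, and the fourth deduces the theorem.

\subsubsection{The random element}
Choose $S\subset\{m+1,\dots,2m\}$ by including each index independently with probability $q/m$. Chernoff's bound gives $\Prob(|S|>2q)\leq e^{-q/3}$. Define new running averages, which omit the selected rows:
\[
 T_{m+1}=T,\qquad T_{j+1}=\tfrac12\left(T_j+\mathbf 1_{j\notin S}\,|\xi_j|^2\right).
\]
Then $T_j=\sum_{i<j,\,i\notin S}w_{ij}|\xi_i|^2$ with $\sum_iw_{ij}\leq1$. These weights depend only on the elements of $S$ smaller than $j$.

Let $X$ be the $2m\times2m$ matrix with entries
\[
 X_{ij}=e^s\sqrt{w_{ij}}\,G_{ij}\qquad(j\in S,\ i\notin S,\ i<j),
\]
and zeros elsewhere, where the $G_{ij}$ are independent standard normal variables. Let $A$ be an independent $2m\times m$ matrix of independent centered normal variables with variance $m^{-2}$. Put
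\[
 \gamma=(I+X)\,u(A),\qquad z=u(e^{sm/16}J).
\]
The bound on $|z|$ follows from (\ref{eq:far}).

For independent standard normal $G_l$ and weights $0\leq c_l\leq1$ with $\sum c_l\leq2q$,
\[
 \E\exp\Big(\tfrac14\sum c_lG_l^2\Big)=\prod(1-c_l/2)^{-1/2}\leq e^{q},
\]
so $\Prob(\sum c_lG_l^2>8q)\leq e^{-q}$. Hence, outside an event of probability at most $3e^{-q/3}$,
\[
 \operatorname{rank}X\leq2q,\qquad\|X\|^2\leq8qe^{2s},\qquad\|A\|^2\leq8q.
\]
Use (\ref{eq:length}), together with $\log(1+\sigma)\leq s+e^{-s}\sigma$. Outside the same event,
\[
 |\gamma|\leq\sqrt8\left(s\sqrt{2q}+\sqrt{8q}\right)+4\sqrt q\leq5s\sqrt q.
\]

\subsubsection{Contraction by slow rows}
Fix $S$. Call an index $j\in\{m+1,\dots,2m\}$ \emph{slow} at $\xi$ if $T_j>0$ and $|\xi_j|^2\leq e^sT_j$. For $j\in S$, let $X_j$ be the part of $X$ in column $j$, and put
\[
 V_j=\E\left[\pi(I+X_j)\mid S\right],\qquad Q_j=E(\{\xi:\ j\text{ is slow at }\xi\}).
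\]
All products $X_jX_{j'}$ vanish, and $X_j$ has a symmetric law. So the $V_j$ are commuting self-adjoint contractions, and their product is $V_S=\E[\pi(I+X)\mid S]$. The map $(I+X_j)^*$ changes only row $j$, and changes none of the running averages. By (\ref{eq:covariance}), $V_j$ commutes with $Q_{j'}$ for $j'\in S\setminus\{j\}$.

Set $\eta=1/10$. The basic estimate is
\begin{equation}\label{eq:contract}
 \|V_jQ_j\|\leq\eta.
\end{equation}
To prove it, note that a centered Gaussian vector $W$ with covariance $\Sigma\neq0$ satisfies, for every $y$,
\[
 \Prob(|y+W|\leq1)\leq e^{1/2}\,\E e^{-|y+W|^2/2}\leq e^{1/2}\det(I+\Sigma)^{-1/2}\leq(e/\tr\Sigma)^{1/2}.
\]
The map $(I-X_j)^*$ adds to $\xi_j$ a centered Gaussian vector whose covariance has trace $e^{2s}T_j$. If $T_j>0$, divide by $(e^sT_j)^{1/2}$. The probability that $j$ is slow at $(I-X_j)^*\xi$ is then at most $e^{(1-s)/2}\leq\eta^2$. If $T_j=0$, that probability is zero. By convexity and (\ref{eq:covariance}), every vector $v$ satisfies
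\[
 \|Q_jV_jv\|^2\leq\E\left[\|Q_j\pi(I+X_j)v\|^2\mid S\right]\leq\eta^2\|v\|^2.
\]
Taking adjoints proves (\ref{eq:contract}).

It follows that $\|V_jv\|\leq\eta\|Q_jv\|+\|(I-Q_j)v\|$. By Cauchy--Schwarz,
\[
 V_j^2\leq(1+\eta)(\eta Q_j+I-Q_j).
\]
Operators with different indices commute, so these inequalities can be multiplied. If $Y(S,\xi)$ is the number of indices in $S$ that are slow at $\xi$, the result is
\begin{equation}\label{eq:product}
 \|V_Sv\|^2\leq(1+\eta)^{|S|}\int\eta^{Y(S,\xi)}\,d\mu_v(\xi).
\end{equation}

\subsubsection{Counting slow rows}
Let
\[
 \mathcal C=\{\xi:\ T(\xi)>e^{-sm/8-4m},\ \|\xi\|^2\leq2m^3\}.
\]
Fix $\xi\in\mathcal C$, and let $f$ be the number of indices in $\{m+1,\dots,2m\}\setminus S$ that are not slow. Each such index multiplies the running average by at least $e^s/2$. Every other index multiplies it by at least $1/2$. Therefore
\[
 2^{-m}e^{sf}\leq T_{2m+1}/T\leq2m^3e^{sm/8+4m},
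\]
and $f\leq m/8+8m/s\leq m/4$. If $|S|\leq2q\leq m/4$, the total number $Z$ of slow indices is thus at least $m/2$.

Whether $j$ is slow is decided before it is known whether $j\in S$. Successive conditioning therefore gives
\[
 \E\left[\eta^{Y}\left(1-(1-\eta)q/m\right)^{-Z}\right]=1.
\]
It follows that $\E[\eta^Y\mathbf 1_{|S|\leq2q}]\leq e^{-(1-\eta)q/2}$. Put $V=\E\,\pi(I+X)$. For a unit vector $v$ in the range of $E(\mathcal C)$, (\ref{eq:product}) now yields
\begin{equation}\label{eq:onC}
 \|Vv\|^2\leq\E\|V_Sv\|^2\leq e^{2\eta q-(1-\eta)q/2}+e^{-q/3}\leq2e^{-q/4}.
\end{equation}

Finally, $\E\,\pi(\gamma)-\E\,\pi(\gamma z)=V\,E[F]$, where
\[
 F(\xi)=e^{-\|\xi\|^2/(2m^2)}\left(1-\exp\big(\mathrm i\,e^{sm/16}\langle\xi,J\rangle\big)\right).
\]
Everywhere, $|F|\leq2$. If $\|\xi\|^2>2m^3$, the first factor is at most $e^{-m}$. If $T\leq e^{-sm/8-4m}$, then (\ref{eq:far}) bounds the modulus of the second by $me^{-2m}$. Hence $|F|\leq2e^{-m}$ outside $\mathcal C$. With (\ref{eq:onC}),
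\[
 \|V\,E[F]\|\leq2\sqrt2\,e^{-q/8}+2e^{-m}\leq5e^{-q/8}.
\]
This proves Proposition \ref{prop:operator}.

\subsubsection{Return to kernels}
Let $k=\langle\Phi,\Psi\rangle$ be a kernel on $P^1_{3m}(\R)$ with $\|\Phi\|,\|\Psi\|\leq1$, and take $\phi$ from Lemma \ref{lem:average}. Put $\Delta=\Delta_k(6s\sqrt q,\,sm^{3/2}/13)$. When $|\gamma|\leq5s\sqrt q$, the restrictions $m\geq24$ and $q\leq m/8$ give
\[
 |\gamma|+1\leq6s\sqrt q,\qquad|\gamma z|-1\geq sm^{3/2}/6-6s\sqrt q\geq sm^{3/2}/13.
\]
On this event, $\phi(\gamma)-\phi(\gamma z)\geq\Delta$. On its complement, the difference is at least $-2\geq\Delta-4$. By (\ref{eq:operator}), $\Delta\leq5e^{-q/8}+12e^{-q/3}$. By homogeneity, every kernel of finite norm satisfies
\begin{equation}\label{eq:matrixcase}
 \Delta_k\left(6s\sqrt q,\ sm^{3/2}/13\right)\leq17\,\fn k\,e^{-q/8}.
\end{equation}

Now let $M$, $r$ and $R$ be as in the theorem. If $p<72$, then $p^3r^2/R^2\leq p$ is bounded, and (\ref{eq:separation}) follows from $\Delta_k\leq2\fn k$ once $C_2$ is large. Otherwise, put $m=\lfloor p/3\rfloor$. Lemma \ref{lem:structure}(b) gives a map $P^1_{3m}(\R)\to M$ which multiplies distances by some $\kappa\leq C_0$. Set
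\[
 s=\frac{13R}{\kappa m^{3/2}},\qquad q=\frac{m^3r^2}{(78R)^2},
\]
so that $6\kappa s\sqrt q=r$. For large $C_2$, the assumption on $R$ gives $s\geq64$. The assumption on $r$ gives $q\leq m/8$. Also, $q\geq c\,p^3r^2/R^2$ for an absolute $c>0$. If $q\geq1$, apply (\ref{eq:matrixcase}) to the pullback of $k$. If $q<1$, use $\Delta_k\leq2\fn k$ again. \qed

\appendix
\section{Proof of Lemma \ref{lem:structure}}\label{app}

Two standard facts will be used \cite{Helgason}. First, a connected semisimple matrix group stable under transposition has a totally geodesic orbit through $I\in P_n(\R)$. This orbit is its symmetric space, and is isometrically embedded as a metric space, because geodesics in $P_n(\R)$ are minimizing. Second, the invariant metric of an irreducible symmetric space is unique up to a factor.

There are finitely many exceptional spaces, all of rank at most $8$. For these, (a) follows from the adjoint representation, (b) is void, and (c) holds with some constant. In all other cases, Cartan's classification \cite[Chapter X]{Helgason} allows $G$ to be taken from the list
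\[
 SL(p+1,\F),\ \ SO_0(p,p'),\ \ SU(p,p'),\ \ Sp(p,p'),\ \ Sp(p,\R),\ \ Sp(p,\mathbb C),\ \ SO(l,\mathbb C),\ \ SO^*(2l),
\]
where $p'\geq p$ and $\lfloor l/2\rfloor=p$. Regard the defining representation as a real one.

For $SL(p+1,\F)$, an element $a\in\mathfrak a$ has eigenvalues $a_1,\dots,a_{p+1}$, with sum zero and each repeated $\beta$ times. The roots are $a_i-a_j$. For the other groups, the eigenvalues are $\pm a_1,\dots,\pm a_p$, with a common multiplicity $1$, $2$ or $4$, and possibly zeros. The roots are among $\pm a_i\pm a_j$, $\pm a_i$ and $\pm2a_i$. The normalized metric on $\mathfrak a$ is therefore $\sum a_i^2$ multiplied by $1$, $2$ or $4$. The metric induced from $P_n(\R)$ is $4\tr(a^2)$. The ratio of the two takes finitely many values, which proves (a).

Each listed group contains a copy of $SL(p,\R)$ stable under transposition. In $SL(p+1,\F)$, it is a corner block. In the other groups, it acts by the standard representation on a maximal isotropic subspace, and by the dual representation on an opposite one. Its diagonal subalgebra lies in $\mathfrak a$, with the diagonal entries as the coordinates $a_1,\dots,a_p$. This proves (b).

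The simple roots are the successive differences $a_i-a_{i+1}$, together with one of $a_p$, $2a_p$ or $a_{p-1}+a_p$ outside the $SL$ case. The first inequality in (c) follows. In every case, $|a_i|\leq\sum_j|\alpha_j(a)|\leq\sqrt p\,|\boldsymbol\alpha(a)|$. Summing the squares over $i$ gives the second. \qed

\end{document}
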